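# Prediction-Correction Splittings with a Moving Black-Box Nonsmooth Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-varying problems in which a smooth strongly convex cost is added to a nonsmooth convex term that also moves, and that is known only through exact oracles at past sampling times. We assume that this term is transported by an unknown Lipschitz velocity field, and that the gradient of the cost is Lipschitz in time and bounded along the optimal trajectory. With $n$ variables and a small sampling period $T$, we construct a predictor whose constraint violation and suboptimality at the next sample are $O(n^{7/2}T^2)$ after a transient. Freezing the nonsmooth term can instead lose order $T$. The predictor makes $O(n^3)$ calls per period, independently of $T$. The calls are projections for a constraint set, proximal steps with function values for a Lipschitz term, and projections onto the epigraph in general. We then determine how well the minimizer itself can be predicted when only oracle calls are counted. For fixed $n\ge2$, and a field and cost with bounded derivatives up to order $p+1$, the optimal worst-case error with $K$ calls per period is $\Theta(TK^{-1/n}+T^p)$, even for randomized methods.

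**Keywords:** time-varying optimization, prediction-correction, splitting methods, moving constraints, oracle complexity

## I. Introduction

Consider the trajectory

$$x^*(t)=\arg\min_{x\in\mathbb R^n}F(x;t),\qquad F(x;t):=f(x;t)+g(x;t),\tag{1}$$

where $f$ is smooth and strongly convex, and $g$ is convex, possibly nonsmooth and extended-valued. Both terms depend on time. For instance, $g$ may encode the safe region of a robot, the operating region of a power device, or a regularizer with changing weights.

The problem is sampled at the times $t_k=kT$. A decision that takes effect at $t_{k+1}$ has to be computed before the problem at $t_{k+1}$ is revealed. As usual in splitting methods, $g$ is accessed through a proximal or projection routine, and no formula for it is available.

Prediction-correction methods were developed for smooth problems in [2], and for a fixed constraint set in [3]. Bastianello, Simonetto and Carli [1] extended them to an arbitrary *time-invariant* convex $g$. Their bound consists of a term of order $T^2$ and a term of order $T$ that decays geometrically with the number of splitting steps. The sequel [4] lets $g$ vary, but predicts it by its last sample. Recent work on high-order prediction, acceleration and computational budgets [5]–[7] has either no nonsmooth term or a fixed one. Path-following and barrier methods [8], [9] handle moving constraints through explicit constraint functions and their derivatives. Lower bounds for smooth tracking appear in [10].

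It has therefore remained unclear whether a moving black-box term can be predicted at all. Extrapolating its proximal operator fails because the operator has kinks, and the kinks move. Identifying the motion fails too: a cylinder sliding along its axis looks stationary.

We answer the question when $g$ is transported by an unknown Lipschitz velocity field and $\nabla_xf$ is bounded along the trajectory (Assumptions 1 and 2). For small $T$, and after a transient, we prove the following.

1. Constraint violation and suboptimality can be predicted to $O(n^{7/2}T^2)$ with $O(n^3)$ calls per period (Theorem 1). Proximal calls with function values suffice for indicator functions and Lipschitz functions. Other terms require projections onto the epigraph.
2. With smoother data (Assumption 3) and fixed $n$, the minimizer can be predicted to $O(TK^{-1/n}+T^p)$ with $K$ proximal calls per period (Theorem 2). Here only the calls are counted.
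3. For $n\ge2$, no randomized method improves this rate. Over the whole class, improving the order $T$ in distance, or $T^2$ in suboptimality, takes exponentially many calls in $n$ (Theorem 3).

Several ingredients have known origins. Measuring a velocity along normals is the optical flow constraint [11]. Our probing rule is related to confidence ellipsoids [12], barycentric spanners [13] and greedy volume maximization [14]. Iterated differences of group-valued sequences come from the theory of polynomial sequences of Lazard and Leibman [15]. Hiding a bump is a classical lower-bound device [16]. To our knowledge, the three theorems are new.

*Organization.* Section II presents the model and the two predictors. Section III states the results and proves an extrapolation theorem for flows. Section IV gives examples, and Section V concludes. The remaining proofs are in the Appendix.

*Basic definitions.* The class $\mathcal S_{m,L}(\mathbb R^n)$ contains the $m$-strongly convex functions with $L$-Lipschitz gradient, and $\Gamma_0(\mathbb R^n)$ the closed, convex and proper functions. We write $\operatorname{prox}_{\rho g}(z)=\arg\min_x\{g(x)+\|x-z\|^2/(2\rho)\}$ and $\|y\|_A=(y^\top Ay)^{1/2}$. The epigraph of $g(\cdot;t)$ is $\mathcal E(t)\subset\mathbb R^d$, where $d=n+1$, and points of $\mathbb R^d$ are written $y=(y_x,y_\gamma)$. A vector $\nu$ is *normal* to $\mathcal E$ at $\pi\in\mathcal E$ if $\langle\nu,y-\pi\rangle\le0$ for all $y\in\mathcal E$. In $f_k$, $g_k$, $\mathcal E_k$ and $x_k^*$, the subscript denotes evaluation at $t_k$.

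## II. Prediction-Correction and Oracles

The positive constants in the following assumptions are known to the method. Let $\mathcal X=\{x^*(t):t\ge0\}$.

**Assumption 1.** For all $t\ge0$, $f(\cdot;t)\in\mathcal S_{m,L}(\mathbb R^n)$ and $g(\cdot;t)\in\Gamma_0(\mathbb R^n)$. Moreover, $\|\nabla_{tx}f\|\le C_0$ and $\|\nabla_xf(x^*(t);t)\|\le G$.

**Assumption 2.** There is a $C^1$ field $U=(u,r):\mathbb R^n\times\mathbb R_+\to\mathbb R^n\times\mathbb R$ such that the flow of $(\dot x,\dot\gamma)=U(x,t)$ from any time $\tau$ to any time $t$ maps $\mathcal E(\tau)$ onto $\mathcal E(t)$. It satisfies $\|\nabla_xU\|\le V$ everywhere, and $\|U\|,\|\nabla_tU\|\le V$ on $\mathcal X\times\mathbb R_+$.

**Assumption 3.** For an integer $p\ge2$, the field $U$ is $C^{p+1}$ and $\nabla_xf$ is $C^p$ in $t$. Within distance $1$ of $\mathcal X$, the derivatives of $U$ of orders $0,\dots,p+1$, and $\partial_t^p\nabla_xf$, have norm at most $V$.

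Let $\Psi_{\tau,t}$ be the flow of $u$, and let $\ell_{\tau,t}(x)=\int_\tau^t r(\Psi_{\tau,t'}(x),t')\,dt'$. Assumption 2 says that

$$g(\Psi_{\tau,t}(x);t)=g(x;\tau)+\ell_{\tau,t}(x).\tag{2}$$

It restricts the motion of $g$ and leaves its shape arbitrary. The field is unknown and need not be unique. The setting of [1] corresponds to $U=0$.

### A. Oracles and errors

At time $t_k$, a method may query any $g_j$ with $j\le k$.

- A *proximal call* returns $x=\operatorname{prox}_{\rho g_j}(z)$ and $g_j(x)$, for chosen $z$ and $\rho>0$.
- An *epigraph call* returns the projection of a chosen point onto $\mathcal E_j$.

For an indicator function, both calls amount to one projection onto the set. For a real-valued function, a nontrivial epigraph call is a proximal call whose step solves a scalar equation [18, Th. 6.36]. Oracles and arithmetic are exact. Past gradients of $f$ are also available, and are not counted.

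At time $t_k$ the method outputs a prediction $\tilde x_{k+1|k}$. We measure its distance from $x^*_{k+1}$, and also

$$\operatorname{gap}(x;t):=\inf_{x'}\big\{\|x-x'\|+F(x';t)-F(x^*(t);t)\big\}.$$

A gap below $\varepsilon$ means that $x$ is within $\varepsilon$ of a feasible $\varepsilon$-optimal point. With $\varrho=\|x-x^*(t)\|$, strong convexity gives

$$\min\{\varrho/2,\ m\varrho^2/8\}\le\operatorname{gap}(x;t)\le\varrho.\tag{3}$$

### B. Correction

Both predictors start from a pair produced by one forward-backward step per period:

$$x_k=\operatorname{prox}_{g_k/L}\big(x_{k-1}-\nabla f_k(x_{k-1})/L\big),\qquad s_k=L(x_{k-1}-x_k)-\nabla f_k(x_{k-1}).\tag{4}$$

Then $s_k\in\partial g_k(x_k)$. Hence $\nu_0=(s_k,-1)$ is normal to $\mathcal E_k$ at $w=(x_k,g_k(x_k))$.

### C. Prediction by a translation

Near $w$, the epigraph moves in one period by approximately

$$v=T\,U(x_k^*,t_k).$$

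We estimate only the components of $v$ that affect feasibility and cost. We consider two cases, and define in each a convex function $\phi$ on $\mathbb R^d$.

**(a)** Epigraph calls are available. Then $\phi(y)=\operatorname{dist}(w+y,\mathcal E_k)$.

**(b)** Every $g(\cdot;t)$ is $\Lambda$-Lipschitz. Then $\phi(y)=\max\{0,\,e(x_k+y_x)-g_k(x_k)-y_\gamma\}$, where $e(z)=\min_x\{g_k(x)+\|x-z\|^2/(2T^2)\}$.

One call returns $\phi(y)$. If this value is positive, the call also returns $\nu=\nabla\phi(y)$ and a point $\pi$ at which $\nu$ is normal to $\mathcal E_k$. In case (a), $\pi$ is the projection of $w+y$. In case (b), $\pi=(x',g_k(x'))$ with $x'=\operatorname{prox}_{T^2g_k}(x_k+y_x)$. If $\phi(y)=0$, we set $\nu=0$ and $\pi=w$.

To *measure* $(\nu,\pi)$ means to compute

$$\mu=\min_{y\in\mathcal E_{k-1}}\Big\{-\langle\nu,y-\pi\rangle+\tfrac12\|y-\pi\|_\circ^2\Big\}\tag{5}$$

and to clip it to $[-VT\|\nu\|,VT\|\nu\|]$. Here $\|y\|_\circ=\|y\|$ in case (a), and $\|y\|_\circ=\|y_x\|$ in case (b). A measurement takes one call. In case (a), project $\pi+\nu$ onto $\mathcal E_{k-1}$. In case (b), a nonzero $\nu$ has the form $(s,-1)$, and one evaluates $\operatorname{prox}_{g_{k-1}}(\pi_x+s)$. Lemma 3 shows that the result approximates $\langle\nu,v\rangle$.

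With the constant $c_1$ of that lemma, set

$$J=d(d+2),\qquad R_0=2(d+2)\sqrt d,\qquad R_j=R_0(2\sqrt d)^{\max\{d+1-j,\,0\}}\ \ (j\ge1),\qquad\omega_j=c_1R_jT^2.$$

**Algorithm 1** (prediction at time $t_k$)

1. Measure $(\nu_0,w)$ to obtain $b_0$. Set $A_0=(VT)^{-2}I+\omega_0^{-2}\nu_0\nu_0^\top$.
2. For $j=1,\dots,J$:
   - evaluate $\phi$ at the $2d$ columns of $\pm R_jA_{j-1}^{-1/2}$, and let $y_j$ be one with the largest value;
   - measure the corresponding pair $(\nu_j,\pi_j)$ to obtain $b_j$;
   - set $A_j=A_{j-1}+\omega_j^{-2}\nu_j\nu_j^\top$.
3. Let $\hat v$ minimize $H(y)=(VT)^{-2}\|y\|^2+\sum_{j=0}^J\omega_j^{-2}(\langle\nu_j,y\rangle-b_j)^2$ over $\|y\|\le VT$.
4. Output $\tilde x_{k+1|k}=x_k+\hat v_x$.

Together with (4), this takes at most $N=2+d(d+2)(2d+1)$ calls and one gradient per period.

### D. Prediction by a polynomial motion

The second predictor works with subdifferentials. Use the coordinates $\xi=(x-x_k,s-s_k)\in\mathbb R^{2n}$, and let $\mathcal G_\tau$ be the graph of $\partial g(\cdot;t_k+\tau)$. Let $\mathcal B_\lambda$ be the closed ball of radius $\lambda T$ about the origin.

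Let $\mathcal Q$ be the set of polynomial maps $Q:\mathbb R^{2n+1}\to\mathbb R^{2n}$ of degree at most $p-2$ with coefficients in $[-B,B]$. Put $\Phi^Q_\tau(\xi)=\xi+\tau Q(\xi,\tau)$. The constants $B$ and $a$ are fixed in Appendix D, and

$$\lambda=2^{p+2}a,\qquad M=\big\lfloor((K-1)/p)^{1/n}\big\rfloor.$$

**Algorithm 2** (prediction at time $t_k$ with budget $K$)

1. If $M<6\sqrt n\,\lambda/a$, output $x_k$ and stop.
2. Divide $x_k+s_k+[-6\lambda T,6\lambda T]^n$ into $M^n$ equal cubes. For $j=0,\dots,p-1$, let $S_j\subset\mathcal G_{-jT}$ consist of the pairs $(\operatorname{prox}_{g_{k-j}}z,\ z-\operatorname{prox}_{g_{k-j}}z)$, where $z$ runs over the centers of the cubes.
3. Choose $\hat Q\in\mathcal Q$ to minimize the largest, over $1\le j\le p-1$, of
$$\max_{\xi\in S_0\cap\mathcal B_{2\lambda}}\operatorname{dist}\big(\Phi^Q_{-jT}(\xi),S_j\big)\quad\text{and}\quad\max_{\xi\in S_j\cap\mathcal B_{2\lambda}}\operatorname{dist}\big(\xi,\Phi^Q_{-jT}(S_0)\big).$$
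4. Among the pairs $(x,s)$ in $\Phi_T^{\hat Q}(S_0\cap\mathcal B_{5a})$, choose one that minimizes
$$\Big\|s+\sum_{i=1}^p(-1)^{i-1}\tbinom pi\nabla f_{k+1-i}(x)\Big\|,$$
and output its $x$.

The gradient extrapolation in step 4 is that of [4]. Step 3 makes no calls, but it is a nonconvex search, and we do not claim that it is efficient.

## III. Convergence Analysis

Below, $k_0$ is the length of a transient. It depends only on $T$, on the constants in the assumptions, and on a bound for $\|x_0-x_0^*\|$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose that case (a) or case (b) applies. There are $c,\bar T>0$, depending only on $m,L,C_0,G,V$, and on $\Lambda$ in case (b), such that Algorithm 1 satisfies

$$\operatorname{gap}(x_k+\theta\hat v_x;\ t_k+\theta T)\le c\,n^{7/2}\,T^2$$

for all $T\le\bar T$, $k\ge k_0$ and $\theta\in[0,2]$.

**Corollary 1.** Under the same hypotheses, if $NT\le\bar T$, then one call per period suffices to predict with a gap of $O(n^{19/2}T^2)$ after a transient.

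**Theorem 2.** Let Assumptions 1–3 hold. There are $c,\bar T>0$, depending only on $n,p,m,L,C_0,G,V$, such that Algorithm 2 satisfies

$$\|\tilde x_{k+1|k}-x_{k+1}^*\|\le c\,\big(TK^{-1/n}+T^p\big)$$

for all $T\le\bar T$, $K\ge1$ and $k\ge k_0$. Including (4), it makes at most $K$ proximal calls per period.

**Theorem 3.** Fix the constants of Assumptions 1–3. There are $c,\bar T>0$, independent of $n$, with the following property. Let $n\ge2$, $T\le\bar T$ and $K\ge1$. Consider any randomized method that makes at most $K$ calls of either kind per period, and that knows $f$ completely up to the current time. For every $k$, there is an instance satisfying Assumptions 1–3, with $\mathcal X$ in the unit ball, on which

$$\|\tilde x_{k+1|k}-x^*_{k+1}\|\ge c\,\big(TK^{-1/n}+T^p\big)$$

with probability at least $1/4$. There is also such an instance on which $\operatorname{gap}(\tilde x_{k+1|k};t_{k+1})\ge c\,T^2K^{-2/n}$ with probability at least $1/4$.

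**Remark 1.** For fixed $n\ge2$ and any fixed budget of calls of both kinds, the optimal gap is thus $\Theta(T^2)$ and the optimal distance is $\Theta(T)$. Among methods with at most $2^n$ calls per period, case (a) of Theorem 1 is optimal up to the factor $O(n^{7/2})$. The lower bound concerns the whole class, and particular shapes of $g$ may be easier.

**Remark 2.** The time-invariance of $g$ in [1] is worth an exponential factor. There, the first-order error term decays geometrically with the number of calls. For a moving $g$, the first-order prediction error decays only as $K^{-1/n}$.

**Remark 3.** Suppose that $g_{k+1}$ is the indicator of a set that contains a known ball with center $z$ and radius $\varrho$. If $\varepsilon$ is the bound of Theorem 1, then $(\varrho\,\tilde x_{k+1|k}+\varepsilon z)/(\varrho+\varepsilon)$ is exactly feasible for the set that has not yet been observed. This costs a further displacement of at most $\varepsilon\|\tilde x_{k+1|k}-z\|/\varrho$.

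### A. Proof of Theorems 1–3

For Theorem 1, consider the confidence ellipsoid for $v$. If $\phi$ is small on its dilated axes, convexity makes the remaining uncertainty harmless. Otherwise a probe finds a normal along which a new measurement is informative. The usual volume argument would need a number of rounds proportional to $\log(1/T)$. The decreasing radii $R_j$ remove this dependence. For Theorem 3, we let a small bump drift onto the minimizer from a random direction.

For Theorem 2, the fitted motion may be far from the true one. Their discrepancy, however, almost preserves the graph of $\partial g_k$ at the past sampling times. The next result shows that it must then almost preserve it at the next time as well. It is a noncommutative form of polynomial extrapolation.

**Theorem 4.** Let $\Theta_\tau$, $\tau\in[(1-p)T,T]$, be diffeomorphisms of a Euclidean space, with $T\le1$. Suppose that $\Theta_\tau$ and $\Theta_\tau^{-1}$ are $2$-Lipschitz, and that $\Theta-\mathrm{id}$ has $C^p$ norm at most $b$ jointly in $(\xi,\tau)$. There is a composition $W$ of $2^p-1$ maps, each of the form $\Theta_{-jT}^{\pm1}$ with $0\le j\le p-1$, such that

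$$\sup_\xi\|\Theta_T^{\pm1}(\xi)-W^{\pm1}(\xi)\|\le c\,T^p.$$

The constant $c$ depends only on $p$, $b$ and the dimension.

*Proof.* Put $\Delta^0=\Theta$ and $\Delta^{i+1}_\tau=\Delta^i_\tau\circ(\Delta^i_{\tau-T})^{-1}$. The map $\Delta^i_\tau$ is defined for $\tau\in[(i+1-p)T,T]$. It is a composition of $2^i$ of the given maps and their inverses, so it is uniformly bi-Lipschitz. We claim that

$$\|\Delta^i-\mathrm{id}\|_{C^{p-i}}\le cT^i,\qquad 0\le i\le p.$$

This holds for $i=0$. Suppose that it holds for some $i<p$. By the inverse function theorem, $y(\xi,\tau)=(\Delta^i_{\tau-T})^{-1}(\xi)$ has bounded derivatives of orders $1,\dots,p-i$. Moreover,

$$\Delta^{i+1}_\tau(\xi)-\xi=\Delta^i_\tau(y)-\Delta^i_{\tau-T}(y)=\int_{-T}^0(\partial_\tau\Delta^i)_{\tau+\tau'}\big(y(\xi,\tau)\big)\,d\tau'.$$

The $C^{p-i-1}$ norm of $\partial_\tau\Delta^i$ is at most $cT^i$, so the chain rule proves the claim for $i+1$.

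Unrolling the definition gives $\Theta_T=\Delta^p_T\circ W$, where $W=\Delta^{p-1}_0\circ\cdots\circ\Delta^1_0\circ\Delta^0_0$ has the stated form. Both $\Delta^p_T$ and its inverse move points by at most $cT^p$, and $W^{-1}$ is uniformly Lipschitz. The two bounds follow. ∎

## IV. Examples

The examples below are analytical. We report no numerical experiments.

### A. Problems covered

Let $g(x;t)=h(A(t)x-b(t))$, with $h$ closed, convex and proper, and $A(t)$ of full row rank. Then (2) holds with $u=A^+(\dot b-\dot Ax)$ and $r=0$. The bounds of Assumption 2 hold if the trajectory and $A^+$ are bounded, and $A,b$ are $C^2$ with bounded derivatives. This covers changing $\ell_1$ weights and rigid motions of arbitrary convex sets. It also covers the formation constraint of [1] when the prescribed formation turns or changes size. The method needs to know none of $h$, $A$ and $b$.

Now let $g$ be the indicator of a bounded set $\{x:h_i(x,t)\le0,\ i=1,\dots,q\}$. Suppose that the $h_i$ are smooth, convex in $x$ and periodic in $t$, and that the active gradients are linearly independent at every feasible point. Near each point one can solve $\langle\nabla_xh_i,u\rangle=-\partial_th_i$ for the active indices. A partition of unity then yields a field as in Assumption 2.

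### B. Two scalar examples

Take $f=x^2/2$ and the feasible set $(-\infty,\sin(t_k-t)]$. The minimizer is zero on $[t_k-\pi,t_k]$. A method that freezes $g$, or extrapolates the recent minimizers, predicts zero. It violates the next constraint by $\sin T$, while Theorem 1 gives $O(T^2)$.

Some assumption on the motion is necessary. Take $f=(x-1)^2/2$, and compare the feasible sets $(-\infty,0]$ and $(-\infty,\min\{0,t_k-t\}]$. They coincide up to $t_k$. At $t_{k+1}$, every point has gap at least $T/2$ for one of them, however many calls were made. In the second instance a redundant constraint takes over, and Assumption 2 fails.

## V. Conclusions and Future Directions

A nonsmooth term that is transported by a regular flow can be predicted from its past oracles. Under Assumptions 1 and 2, second-order feasibility and suboptimality cost polynomially many calls, of the kinds specified in Theorem 1. Under Assumption 3, and for fixed $n\ge2$, the optimal error in the minimizer is $\Theta(TK^{-1/n}+T^p)$.

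We have not optimized the powers of $n$ in Theorem 1, and we do not know whether proximal calls alone give that theorem for every convex $g$. It would also be useful to treat noisy oracles, and to find the shapes for which a polynomial budget gives second order in distance.

## Appendix

The letter $c$ denotes constants that may change from line to line, and $T$ is sufficiently small. In Appendices A–C, the constants and the threshold for $T$ depend only on the quantities listed in Theorem 1.

### A. Correction error

**Lemma 1.** If $|t-\tau|\le2T$, then $\|x^*(t)-x^*(\tau)\|\le cT$. For $k\ge k_0$,

$$\|x_k-x_k^*\|+\|s_k+\nabla f_k(x_k^*)\|\le cT.$$

*Proof.* Write $\Psi=\Psi_{\tau,t}$ and $x^*=x^*(\tau)$. By (2), $F(\Psi(x);t)=F(x;\tau)+D(x)$, where

$$D(x)=\ell_{\tau,t}(x)+f(\Psi(x);t)-f(x;\tau).$$

Gronwall's inequality gives $\|\Psi(x)-x\|\le cT(1+\|x-x^*\|)$ and $\|\nabla\Psi-I\|+\|\nabla\ell_{\tau,t}\|\le cT$. With Assumption 1, this yields $\|\nabla D(x)\|\le cT(1+\|x-x^*\|)$.

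The point $y=\Psi^{-1}(x^*(t))$ minimizes $F(\cdot;\tau)+D$. With $\varrho=\|y-x^*\|$, strong convexity gives

$$\tfrac m2\varrho^2\le D(x^*)-D(y)\le cT(1+\varrho)\varrho.$$

Hence $\varrho\le cT$ for small $T$, and the first claim follows.

The forward-backward map in (4) is a contraction with factor $\zeta=1-m/L$. Thus $\|x_k-x_k^*\|\le\zeta(\|x_{k-1}-x_{k-1}^*\|+cT)$, and the errors are at most $cT$ after a transient. The bound on $s_k$ follows from (4) and the $L$-smoothness of $f_k$. ∎

From now on $k\ge k_0\ge1$. In particular, $\|\nu_0\|\le c$.

### B. Local translation and measurements

**Lemma 2.** For $\theta,\theta'\in[-1,2]$ and $y\in\mathcal E(t_k+\theta T)$,

$$\operatorname{dist}\big(y+(\theta'-\theta)v,\ \mathcal E(t_k+\theta'T)\big)\le cT\,(T+\|y_x-x_k\|).$$

*Proof.* Follow the flow line $y(t)$ that passes through $y$ at time $t_k+\theta T$. It stays in $\mathcal E(t)$. Since $\|U(x,t)\|\le V+V\|x-x_k^*\|$, Gronwall's inequality and Lemma 1 give $\|y_x(t)-x_k^*\|\le c(T+\|y_x-x_k\|)$ for $t\in[t_k-T,t_k+2T]$. Therefore

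$$\|U(y_x(t),t)-U(x_k^*,t_k)\|\le c\,(T+\|y_x-x_k\|).$$

Integrating in time proves the claim. ∎

In both cases (a) and (b), the function $\phi$ is convex and nonnegative, and $\phi(0)=0$. The pair $(\nu,\pi)$ returned at $y$ satisfies $\nu\in\partial\phi(y)$, and

$$\|\nu\|\le c,\qquad\|\pi_x-x_k\|\le\|y\|+cT^2,\qquad\operatorname{dist}(w+y,\mathcal E_k)\le\phi(y)+cT^2.\tag{6}$$

In case (a), this follows from the nonexpansiveness of the projection. In case (b), it follows from $\|\nabla e\|\le\Lambda$ and $0\le g_k-e\le\Lambda^2T^2/2$.

**Lemma 3.** There is a constant $c_1$ with the following property. Let $R\ge1$, and let $(\nu,\pi)$ be either $(\nu_0,w)$ or the pair returned at a point of norm at most $RVT$. Then its measurement $b$ satisfies

$$|b-\langle\nu,v\rangle|\le c_1RT^2.$$

*Proof.* Since $\|v\|\le VT$, clipping does not increase the error, and it makes the error at most $2VT\|\nu\|$. This proves the claim if $RT>1$.

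Suppose that $RT\le1$. By (6), $\|\pi_x-x_k\|\le cRT$. Lemma 2 provides $y\in\mathcal E_{k-1}$ with $\|y-\pi+v\|\le cRT^2\le cT$. Substituting it in (5) gives $\mu\le\langle\nu,v\rangle+cRT^2$.

Conversely, let $y\in\mathcal E_{k-1}$ be arbitrary, and put $\varrho=\|y_x-\pi_x\|$. Normality and Lemma 2 give

$$\langle\nu,y+v-\pi\rangle\le\|\nu\|\operatorname{dist}(y+v,\mathcal E_k)\le cT(RT+\varrho).$$

The objective in (5) is therefore at least $\langle\nu,v\rangle-cRT^2-cT\varrho+\varrho^2/2$, which is at least $\langle\nu,v\rangle-cRT^2$ after enlarging $c$. ∎

### C. Proof of Theorem 1 and Corollary 1

*1) Confidence ellipsoid.* Since $A_{j-1}\succeq(VT)^{-2}I$, we have $\|y_j\|\le R_jVT$. Lemma 3 gives $|b_j-\langle\nu_j,v\rangle|\le\omega_j$ for $0\le j\le J$, so $H(v)\le J+2$. The function $H$ has Hessian $2A_J$, and $\hat v$ minimizes it over a convex set that contains $v$. Hence

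$$\|\hat v-v\|_{A_J}^2\le H(v)-H(\hat v)\le(d+2)^2.\tag{7}$$

*2) What one round certifies.* Put $\sigma_j=\omega_j^{-1}\|\nu_j\|_{A_{j-1}^{-1}}$, so that $\det A_j=(1+\sigma_j^2)\det A_{j-1}$. Since $\phi(0)=0$ and $\nu_j\in\partial\phi(y_j)$,

$$\phi(y_j)\le\langle\nu_j,y_j\rangle\le R_j\omega_j\sigma_j.$$

The convex hull of the $2d$ probes contains the ellipsoid $\|y\|_{A_{j-1}}\le R_j/\sqrt d$. Thus

$$\phi(y)\le R_j\omega_j\sigma_j\qquad\text{whenever }\ \|y\|_{A_{j-1}}\le R_j/\sqrt d.\tag{8}$$

*3) Some late round has small $\sigma_j$.* Choose an $A_0$-orthonormal basis $q_1,\dots,q_d$ such that $\langle\nu_i,q_j\rangle=0$ for $1\le i<j$. It can be built in the order $q_d,\dots,q_1$, since each vector is subject to $d-1$ linear conditions. Note that $\|q_j\|_{A_{j-1}}=1$.

Fix $j\le d$ and $l>j$, and put $h=R_j/(2\sqrt d)$. Then $\|y_l\|_{A_{j-1}}\le\|y_l\|_{A_{l-1}}=R_l\le h$, so (8) applies to $y_l\pm hq_j$. We obtain

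$$\pm h\langle\nu_l,q_j\rangle\le\phi(y_l\pm hq_j)-\phi(y_l)\le R_j\omega_j\sigma_j.$$

Hence $|\langle\nu_l,q_j\rangle|\le2\sqrt d\,\omega_j\sigma_j$. This also holds for $l=j$, by the Cauchy–Schwarz inequality. Since $\omega_j/\omega_l\le(2\sqrt d)^d$,

$$q_j^\top A_Jq_j=1+\sum_{l=j}^J\omega_l^{-2}\langle\nu_l,q_j\rangle^2\le J(4d)^{d+1}(1+\sigma_j^2).$$

As $d\ge2$, we have $J\le2^{d+1}$. Hadamard's inequality in the basis $(q_j)$ gives

$$\prod_{j=1}^J(1+\sigma_j^2)=\frac{\det A_J}{\det A_0}\le(8d)^{d(d+1)}\prod_{j=1}^d(1+\sigma_j^2).$$

The first $d$ factors cancel, and $J-d=d(d+1)$ factors remain. So some $j>d$ has $1+\sigma_j^2\le8d$.

For this $j$ we have $R_j=R_0$. By (7), $\|\theta(\hat v-v)\|_{A_{j-1}}\le2(d+2)=R_0/\sqrt d$ for $\theta\in[0,2]$. Therefore (8) yields

$$\phi\big(\theta(\hat v-v)\big)\le c_1R_0^2\sqrt{8d}\;T^2\le c\,\varepsilon,\qquad\varepsilon:=n^{7/2}T^2.\tag{9}$$

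*4) Feasibility.* Let $t=t_k+\theta T$ and $\hat w=w+\theta\hat v$. Let $w'=(x',\gamma')$ be the projection of $\hat w$ onto $\mathcal E(t)$.

The projection of $w+\theta(\hat v-v)$ onto $\mathcal E_k$ is within $4VT$ of $w$. Applying Lemma 2 to it, and using (6) and (9), gives $\|\hat w-w'\|\le c\varepsilon$. Applying Lemma 2 to $w$ itself gives $\|\hat w-w'\|\le cT$, and hence $\|x'-x_k\|\le cT$.

*5) Optimality.* Let $x^*=x^*(t)$ and $w^*=(x^*,g(x^*;t))$. By Lemmas 1 and 2 and the normality of $\nu_0$,

$$\langle\nu_0,w^*-\theta v-w\rangle\le cT^2.$$

By (7), $|\langle\nu_0,\hat v-v\rangle|\le(d+2)\omega_0\le c\varepsilon$. With step 4, this gives $\langle\nu_0,w+\theta v-w'\rangle\le c\varepsilon$. Adding the two bounds, and using $g(x';t)\le\gamma'$, we get

$$g(x';t)-g(x^*;t)\le\langle s_k,x'-x^*\rangle+c\varepsilon.$$

The convexity of $f$ now gives

$$F(x';t)-F(x^*;t)\le\langle s_k+\nabla_xf(x';t),\,x'-x^*\rangle+c\varepsilon.$$

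By Lemma 1, both vectors in the inner product have norm at most $cT$. Since $\|x_k+\theta\hat v_x-x'\|\le c\varepsilon$, Theorem 1 follows.

For Corollary 1, run (4) and Algorithm 1 with period $NT$. Spread the $N$ calls for the sample at time $iNT$ over the $N$ sampling instants that start at that time. Use the result on $[(i+1)NT,(i+2)NT)$, where $\theta\in[1,2)$. The gap is at most $cn^{7/2}(NT)^2$, and $N=O(n^3)$. ∎

### D. Proof of Theorem 2

Constants may now depend on $n$ and $p$, and we take $k_0\ge p$.

*1) Motion of the graph.* For convex functions, the subdifferential equals the regular subdifferential. The latter obeys the exact chain rule for $C^1$ diffeomorphisms and for the addition of $C^1$ functions [17, Ch. 8 and 10]. Write $\Psi_\tau=\Psi_{t_k,t_k+\tau}$ and $\ell_\tau=\ell_{t_k,t_k+\tau}$. By (2), the bijection

$$\Phi_\tau(x,s)=\big(\Psi_\tau(x),\ \nabla\Psi_\tau(x)^{-\top}(s+\nabla\ell_\tau(x))\big)$$

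maps $\mathcal G_0$ onto $\mathcal G_\tau$. Also $\Phi_0=\mathrm{id}$ and $0\in\mathcal G_0$.

By Assumption 3 and Lemma 1, $\Phi$ has bounded $C^p$ norm in $(\xi,\tau)$ for $\xi$ in a fixed ball and $\tau\in[(1-p)T,T]$. Fix $B$ so that its Taylor polynomial of degree $p-1$ is $\Phi^{Q^*}$ for some $Q^*\in\mathcal Q$. Then $\|\Phi_\tau-\Phi_\tau^{Q^*}\|\le cT^p$ at points of norm $O(T)$.

Only points of norm $O(T)$ occur below. We may therefore multiply $\Phi_\tau-\mathrm{id}$ and $\Phi^Q_\tau-\mathrm{id}$ by a fixed cutoff function. For small $T$, these maps become global diffeomorphisms that are $cT$-close to the identity in $C^1$. For every $Q\in\mathcal Q$, the family $\Phi_\tau^{-1}\circ\Phi^Q_\tau$ then satisfies the hypotheses of Theorem 4, with uniform constants.

Fix $a$ so that $\Phi_\tau$, $\Phi^Q_\tau$, $\Phi_\tau^{-1}\circ\Phi^Q_\tau$ and their inverses move points by at most $aT$. All these maps are $2$-Lipschitz. By Lemma 1, we can also require that the point $\xi^*\in\mathcal G_T$ representing $(x^*_{k+1},-\nabla f_{k+1}(x^*_{k+1}))$ lies in $\mathcal B_a$. Write $\hat\Phi=\Phi^{\hat Q}$ and $\Theta_\tau=\Phi_\tau^{-1}\circ\hat\Phi_\tau$.

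*2) The samples.* If Algorithm 2 stops in step 1, then $K$ is bounded by a constant, and Lemma 1 proves the theorem. Otherwise

$$\eta:=6\sqrt n\,\lambda T/M\le\min\{aT,\ cTK^{-1/n}\}.$$

Put $\epsilon=\eta+T^p$. By monotonicity, the map $z\mapsto(\operatorname{prox}z,\ z-\operatorname{prox}z)$ is $1$-Lipschitz. Its inverse is $(x,s)\mapsto x+s$. Hence every point of $\mathcal G_{-jT}\cap\mathcal B_{3\lambda}$ is within $\eta$ of $S_j$.

The maps $\Phi_{-jT}^{\pm1}$ send $\mathcal B_{2\lambda}$ into $\mathcal B_{3\lambda}$. So the objective in step 3 of Algorithm 2 is at most $2\eta+cT^p$ at $Q^*$. It is therefore at most $c\epsilon$ at $\hat Q$.

*3) Approximate invariance in the past.* Let $\xi\in\mathcal G_0\cap\mathcal B_\lambda$ and $1\le j\le p-1$. The point $\xi$ is within $\eta$ of $S_0\cap\mathcal B_{2\lambda}$, so $\hat\Phi_{-jT}(\xi)$ is within $c\epsilon$ of $S_j$. The point $\Phi_{-jT}(\xi)$ is within $\eta$ of $S_j\cap\mathcal B_{2\lambda}$, so it is within $c\epsilon$ of $\hat\Phi_{-jT}(S_0)$. Applying $\Phi_{-jT}^{-1}$ to the first statement and $\hat\Phi_{-jT}^{-1}$ to the second gives

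$$\operatorname{dist}\big(\Theta^{\pm1}_{-jT}(\xi),\mathcal G_0\big)\le c\epsilon.$$

This is trivial for $j=0$.

Since $0\in\mathcal G_0$, a nearest point of $\mathcal G_0$ to any $\xi$ has norm at most $2\|\xi\|$. Consequently, for every $\xi\in\mathcal B_{\lambda/2}$,

$$\operatorname{dist}\big(\Theta^{\pm1}_{-jT}(\xi),\mathcal G_0\big)\le2\operatorname{dist}(\xi,\mathcal G_0)+c\epsilon.\tag{10}$$

*4) Approximate invariance at the next sample.* Start from $\xi\in\mathcal G_0\cap\mathcal B_{5a}$, and apply the $2^p-1$ factors of $W$ or of $W^{-1}$ one at a time. All intermediate points lie in $\mathcal B_{(2^p+4)a}\subset\mathcal B_{\lambda/2}$. By (10) and Theorem 4,

$$\operatorname{dist}\big(\Theta_T^{\pm1}(\xi),\mathcal G_0\big)\le c\epsilon.\tag{11}$$

*5) The output.* Call the points of $\hat\Phi_T(S_0\cap\mathcal B_{5a})$ candidates. Since $\hat\Phi_T=\Phi_T\circ\Theta_T$, (11) shows that every candidate is within $c\epsilon$ of $\mathcal G_T$.

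Next apply (11) to $\Phi_T^{-1}(\xi^*)\in\mathcal G_0\cap\mathcal B_{2a}$. It shows that $\hat\Phi_T^{-1}(\xi^*)\in\mathcal B_{2a}$ is within $c\epsilon$ of $\mathcal G_0\cap\mathcal B_{4a}$, and hence within $c\epsilon$ of $S_0\cap\mathcal B_{5a}$. So some candidate is within $c\epsilon$ of $\xi^*$.

At every candidate, the extrapolated gradient differs from $\nabla f_{k+1}$ by a $p$-th finite difference, whose norm is at most $VT^p$. The minimum in step 4 of Algorithm 2 is thus at most $c\epsilon$. It follows that the output is within $c\epsilon$ of a point $x'$ such that $\nabla f_{k+1}(x')+\partial g_{k+1}(x')$ contains a vector of norm at most $c\epsilon$.

The inverse of $\nabla f_{k+1}+\partial g_{k+1}$ is single-valued and $m^{-1}$-Lipschitz [1, Th. 3]. Hence $\|x'-x^*_{k+1}\|\le c\epsilon$. ∎

### E. Proof of Theorem 3

*1) The instances.* Fix a smooth function $\beta$ supported in the unit ball, with $\|\nabla^2\beta\|\le1$ and $\beta(y)=\beta_0y_1$ for $\|y\|\le1/2$. Multiplying $\beta_0y_1$ by a radial cutoff shows that $\beta_0\in(0,1/2]$ can be an absolute constant.

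Let $\delta=(VT/3)(4K)^{-1/n}$. Draw a uniform sign $\sigma$ and, independently, a uniform vector $u$ from the ball of radius $V/3$. Set

$$f(x;t)=\tfrac m2\|x\|^2,\qquad g(x;t)=\tfrac12\|x\|^2+\sigma\delta^2\beta\Big(\frac{x-(t-t_{k+1})u}{\delta}\Big).$$

The function $g$ is convex in $x$, and (2) holds with $U=(u,\langle x,u\rangle)$. Also $\|x^*(t)\|\le\delta/m$. So Assumptions 1–3 hold for small $T$. At $t_{k+1}$ the minimizer is

$$x^*_{k+1}=-\sigma\varrho\,e_1,\qquad\varrho=\frac{\beta_0\delta}{1+m}.$$

*2) The bump is missed.* Fix the random bits of the method, and run it with $g$ replaced by $\tfrac12\|x\|^2$. This reference run does not depend on $(\sigma,u)$.

Consider one of its calls to $g_j$, and let $y$ be the $x$-component of the answer. If $\|y+(k+1-j)Tu\|>\delta$, then $g_j$ coincides with $\tfrac12\|x\|^2$ near $y$. Both oracles solve convex problems, for which local optimality suffices. So the true answer to this call equals the reference answer.

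The exceptional event has probability at most $\big(3\delta/((k+1-j)VT)\big)^n$. Calls made at time $t_i$ have $j\le i$. Hence the probability that some call up to time $t_k$ is exceptional is at most

$$K\Big(\frac{3\delta}{VT}\Big)^n\sum_{l\ge1}l^{-n}\le\frac12,$$

where we used $n\ge2$.

Outside this event, which does not depend on $\sigma$, the method gives the same output for both signs. For at least one sign, that output is at distance at least $\varrho$ from $x^*_{k+1}$. By averaging, some fixed $(\sigma,u)$ produces an error of at least $\varrho\ge cTK^{-1/n}$ with probability at least $1/4$. The bound on the gap follows from (3).

*3) The term $T^p$.* Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take $g=0$ and

$$f(x;t)=\tfrac m2\|x\|^2\pm c\,T^p\chi\big((t-t_k)/T\big)\,x_1.$$

For small $c$, both instances satisfy Assumptions 1–3. They coincide up to $t_k$, and their minimizers at $t_{k+1}$ are $2cT^p/m$ apart. On one of them, the error is at least $cT^p/m$ with probability at least $1/2$. Taking the worse of the two constructions completes the proof. ∎
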